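# How Many Volterra Kernels Does Balanced Truncation Need? Sharp Results for Boundary-Controlled Semilinear Heat Equations on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice, balanced truncation of quadratic-bilinear systems uses truncated Gramians, which retain only the first few kernels of the Volterra series. We determine when this is justified for the heat equation with a quadratic reaction term on the unit cube in dimension $d\le3$. The system has one uniform boundary flux input per coordinate direction, collocated outputs and a finite time horizon. If the kernels up to degree $k\ge d$ are retained, the reduced systems of order $r$ converge like $\exp(-cr^{1/(2d)})$ for every square-integrable input, however large, that does not cause blow-up. No linear subspaces approximate the states with a better power of $r$ in the exponent. If $k<d$, the outputs fail to converge even for arbitrarily small inputs. For these systems, the truncated Gramians of Benner and Goyal are therefore sufficient in dimensions one and two, and insufficient in dimension three.

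For $d=1$, we also find the exact rate of optimal model reduction. Let the nonlinearity be any real entire function of exponential type that vanishes at zero, and let the inputs and solutions obey any fixed bound. Then the least worst-case ratio of output error to input norm, among all nonlinear models with $r$ continuous states, is $\exp(-(\pi+o(1))\sqrt r)$, as in the linear case. It is attained by Galerkin projection onto the linear balanced basis, supplemented by $o(r)$ eigenmodes.

## 1. Introduction

Model order reduction (MOR) replaces a control system having many states by one having few states and nearly the same input-output behavior. For stable linear systems, balanced truncation [16] comes with a guarantee: the $L^2$-gain of the error is at most twice the sum of the discarded singular values [5, 7].

Balancing was extended to nonlinear systems by Scherpen [18], at the price of solving Hamilton–Jacobi equations; see [3] for recent computational progress. Error bounds are available for variants that impose incremental conditions on the vector field, e.g., [2].

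For quadratic-bilinear (QB) systems, Benner and Goyal [1] proposed algebraic Gramians, obtained by summing the contributions of all Volterra kernels. This sum may diverge and is expensive to compute. Their algorithm therefore keeps only the kernels of degrees one and two, and so requires only a few linear Lyapunov equations. These *truncated Gramians* give accurate reduced systems for boundary-controlled nonlinear diffusion problems, even under strong forcing [1]; see also [12].

The available theory does not explain this success. The energy estimates in [1] are local. Redmann [17] recently obtained an error bound in terms of the full Gramians, for inputs that make a tree expansion of the solution converge. He leaves open whether small discarded singular values make this bound small. To our knowledge, there is no convergence theorem for the method with truncated Gramians. It is not even clear why there should be one, since the neglected kernels are not small when the input is large.

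In this paper, we settle the question for a family of boundary-controlled heat equations on $(0,1)^d$, $d\le3$, with uniform flux inputs and collocated outputs, on a finite time interval. For a quadratic nonlinearity, we show that the method converges if and only if the kernels up to degree $d$ are retained. The higher kernels may be large, but their Gramians are dominated by a fractional power of the Gramian of the first $d$ kernels. Convergence then holds for all inputs that do not cause blow-up.

In one dimension, we prove that the nonlinearity is asymptotically free. For polynomial, exponential and trigonometric reaction terms vanishing at zero, and for inputs of any fixed size that keep the solution bounded, the least order needed for accuracy $\epsilon$ is
$$(1+o(1))\,\pi^{-2}\log^2(1/\epsilon).$$
A basis attaining this order is obtained from a single linear Lyapunov equation and a few cosines. All results concern the partial differential equations themselves, and the constants depend on the horizon and on the size of the inputs and solutions.

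We draw on several known ideas. Reachable states of the heat equation extend holomorphically [11, 15, 19], and this has been used for local nonlinear controllability [6, 14]. We use the deformation of the contour in the heat kernel from [6, 19], together with domains that grow in time as in [9]. The removal of one state at a time comes from the linear theory [5, 7], the output estimate is an Aubin–Nitsche duality argument, and the Borsuk–Ulam theorem is used as in [4]. Root-exponential rates are familiar from linear Gramians [8] and $hp$-approximation [10]. Our constant $\pi$ comes from a theorem of Laptev [13].

In Section 2, we introduce the systems and their Gramians. In Section 3, we compare the truncated Gramians with each other and determine the decay of their singular values. In Section 4, we bound the MOR error for large inputs. The main results are Theorems 5.1 and 5.4 in Section 5.

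## 2. Preliminaries

### 2.1. The control systems

Let $\Omega=(0,1)^d$, $a>0$ and $0<T<\infty$. We consider
$$
\begin{aligned}
&v_t=\Delta v-av+f(v)\ \text{ in }\Omega\times(0,T),\qquad v(0)=0,\\
&\partial_\nu v=u_j(t)\ \text{ on }\{x_j=0\},\qquad \partial_\nu v=0\ \text{ on }\{x_j=1\},\\
&y_j(t)=\int_{\{x_j=0\}}v(t),\qquad j=1,\dots,d.
\end{aligned}\tag{2.1}
$$
For $d=1$, the output is $y(t)=v(0,t)$. We always assume one of the following.

* **(Q)** $d\in\{1,2,3\}$ and $f(v)=hv^2$ with real $h\neq0$.
* **(E)** $d=1$, and $f$ is entire and real on $\mathbb R$, with $f(0)=0$ and $|f(z)|\le\kappa e^{\kappa|z|}$ for some $\kappa$.

Case (Q) is a QB system without bilinear terms. Case (E) includes the Chafee–Infante nonlinearity, since $f'(0)$ is arbitrary. By Cauchy's estimates, $f'$ and $f''$ are also $O(e^{\kappa|z|})$.

Let $X=L^2(\Omega)$ and $V=H^1(\Omega)$, with $\|\varphi\|_V^2=\|\nabla\varphi\|^2+a\|\varphi\|^2$. Unmarked norms are $L^2$-norms or operator norms, and spaces are complexified when needed. Let $A=\Delta-a$ with Neumann conditions, and define $B:\mathbb R^d\to V'$ by $(B^*\varphi)_j=\int_{\{x_j=0\}}\varphi$. Then (2.1) reads $\dot v=Av+f(v)+Bu$, $y=B^*v$.

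Let $W$ be $V$ or a finite-dimensional subspace of $V$. We write $A_W$ for the self-adjoint operator obtained by restricting the form of $A$ to $W$. We write $\mathcal S_WF$ for the Galerkin solution in $W$ of $\dot\varphi=A\varphi+F$, $\varphi(0)=0$, and set $\mathcal S=\mathcal S_V$. The *reduced system on $W$* is
$$\hat v=\mathcal S_W(Bu+f(\hat v)),\qquad \hat y=B^*\hat v.\tag{2.2}$$

By a solution of (2.1) we mean $v=v_L+w$, where $v_L=\mathcal SBu$ and $w$ is a bounded solution of $w=\mathcal Sf(v_L+w)$. The contraction argument in Lemma 4.1 shows that it is unique and exists until $w$ blows up. For any $K>0$, we set
$$\mathcal U_K=\{u\in L^2(0,T;\mathbb R^d):\ \|u\|\le K,\ \|w\|_{L^\infty(\Omega\times(0,T))}\le K\}.$$
Every input that does not cause blow-up on $[0,T]$ lies in some $\mathcal U_K$. If $f'$ is bounded above on $\mathbb R$, the comparison principle shows that every ball of $L^2$ lies in some $\mathcal U_K$.

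Constants $c,C>0$ may depend on $a,f,T,K$, the truncation degree and auxiliary parameters. They never depend on $r$, $W$ or $u$.

### 2.2. Truncated Gramians

Under (Q), the Hessian is $H(\varphi\otimes\chi)=h\varphi\chi$. Following [1], the kernels of degree $m$ contribute $P_m$ to the reachability Gramian, where
$$P_1=\int_0^\infty e^{tA}BB^*e^{tA}dt,\qquad P_m=\int_0^\infty e^{tA}M_me^{tA}dt,\qquad M_m=\sum_{i=1}^{m-1}H(P_i\otimes P_{m-i})H^*.$$
Here $M_m$ is the integral operator with kernel $h^2\sum_iP_i(x,x')P_{m-i}(x,x')$. The *truncated Gramian of degree $k$* is
$$P^{(k)}=P_1+\dots+P_k.$$
Thus $P^{(1)}$ is the linear Gramian, which also makes sense under (E), and $P^{(2)}$ is the truncated Gramian $P_{\mathcal T}$ of [1].

The operator $A$ is self-adjoint, the output operator is $B^*$, and the trilinear form of $H$ is fully symmetric. Hence the truncated observability Gramians of [1] coincide with $P^{(k)}$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ are therefore the positive eigenvalues of $P^{(k)}$. Balanced truncation [1, Algorithm 5.2] is the system (2.2) on the span $V_r$ of the first $r$ eigenvectors.

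### 2.3. The heat semigroup in the complex domain

We extend all functions on $\Omega$ evenly and 2-periodically in each variable. Then $e^{tA}$ is $e^{-at}$ times convolution with the Gaussian, and $e^{tA}Be_j=e^{-at}g_t(x_j)$, where
$$g_t(x)=\sum_{n\in\mathbb Z}e^{-\pi^2n^2t+i\pi nx}=\frac1{\sqrt{\pi t}}\sum_{n\in\mathbb Z}e^{-(x-2n)^2/(4t)}.\tag{2.3}$$
Fix a slope $0<\lambda<1$. Let $\varrho(x)=\operatorname{dist}(x,2\mathbb Z)$ and $\gamma_\delta=\min(\lambda\varrho,\delta)$. For $0<\delta\le1$, put
$$D_\delta=\{x+iy:|y|<\gamma_\delta(x)\}^d,\qquad \omega(z)=\prod_{j=1}^d\varrho(\operatorname{Re}z_j)^{-1}.$$
We also put $D_0=\mathbb R^d$, and on $D_0$ "holomorphic" means measurable.

**Lemma 2.1.**

(i) *Let $0\le\delta'\le\delta\le\delta'+\sqrt t$ and $0\le\alpha\le1/4$. If $\varphi$ is holomorphic on $D_{\delta'}$ with values in a Hilbert space and $|\varphi|\le\omega^\alpha$, then*
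$$|e^{tA}\varphi|\le Ce^{-at}(1+t^{-d\alpha/2})\quad\text{on }D_\delta.$$

(ii) *For $z\in D_1$, we have $\int_0^\infty e^{-2at}|g_t(z_j)|^2dt\le C\log(2\omega(z))$.*

*Proof.* (i) The variables can be treated one at a time, so let $d=1$. Write $z=x+i\vartheta\gamma_\delta(x)$ with $|\vartheta|<1$. In the convolution, move the contour to $\zeta(\xi)=\xi+i\vartheta\gamma_{\delta'}(\xi)$. Cauchy's theorem allows this between consecutive even integers, since $\alpha<1$. We have
$$|\operatorname{Im}(z-\zeta)|\le\sqrt t+\lambda|x-\xi|,$$
and hence $\operatorname{Re}(z-\zeta)^2\ge c|x-\xi|^2-Ct$. The convolution is thus bounded by
$$Ct^{-1/2}\int_{\mathbb R}e^{-c|x-\xi|^2/t}\varrho(\xi)^{-\alpha}d\xi\le C(1+t^{-\alpha/2}).$$

(ii) With $x=\operatorname{Re}z_j$, we have $\operatorname{Re}(z_j-2n)^2\ge(1-\lambda^2)(x-2n)^2$. So (2.3) gives $|g_t(z_j)|\le C(1+t^{-1/2})e^{-c\varrho(x)^2/t}$, and the claim follows by integration. ∎

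Next, let $\Gamma=\{x+i\lambda\gamma_\delta(x):0<|x|\le1\}$, oriented from left to right. For $\zeta\in\Gamma$, define the Poisson kernel
$$p_\zeta(x)=\sum_{n\in\mathbb Z}e^{i\pi|n|\zeta+i\pi nx}.$$
Since $\operatorname{Im}\zeta\ge c|\zeta|$ on $\Gamma$, it satisfies
$$\|p_\zeta\|\le C|\zeta|^{-1/2}.\tag{2.4}$$
For $\zeta\in\Gamma^d$, put $p_\zeta=p_{\zeta_1}\otimes\dots\otimes p_{\zeta_d}$. If $\varphi$ is holomorphic on $D_\delta$ and $|\varphi|\le C\omega^{1/4}$, then
$$\varphi=2^{-d}\int_{\Gamma^d}\varphi(\zeta)\,p_\zeta\,d\zeta\quad\text{in }L^2(\Omega).\tag{2.5}$$
Indeed, in one variable the $n$th Fourier coefficient of the even function $\varphi$ is $\frac12\int_{-1}^1\varphi(\xi)e^{i\pi|n|\xi}d\xi$. The contour may be moved to $\Gamma$, because the vertical sides cancel by periodicity. The integral (2.5) converges absolutely by (2.4).

## 3. Truncated Gramians for Semilinear Heat Equations

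By (2.5), holomorphic states are superpositions of Poisson kernels. We first show that Gramians of the linear one-dimensional equation control these kernels.

### 3.1. Poisson kernels and linear Gramians

On $L^2(0,1)$, let
$$G_{\nu,b}=\int_0^\infty t^{2\nu}e^{-2bt}g_tg_t^*\,dt,\qquad G=G_{1,a+1}.$$
These operators are injective by (2.3). For $d=1$, we have $P_1=G_{0,a}$.

**Lemma 3.1.**

(i) *For all $\lambda,\delta$, there is $\theta\in(0,1)$ such that $p_\zeta=G^{\theta/2}\xi_\zeta$ with $\|\xi_\zeta\|\le C|\zeta|^{-3/4}$ for $\zeta\in\Gamma$.*

(ii) *For every $\theta\in(0,1)$, there is $\lambda<1$ such that the following holds for every $\delta>0$. If $n\ge1$, $\|\ell\|\le1$, and $\ell$ is orthogonal to $\cos\pi jx$ for $0\le j<n$, then*
$$|\langle p_\zeta,\ell\rangle|\le C|\zeta|^{-(1+\theta)/2}\Big(\|G_{0,a}^{1/2}\ell\|^{\theta^2}+e^{-cn}\Big),\qquad\zeta\in\Gamma,$$
*with constants independent of $n$ and $\ell$.*

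*Proof.* Let $\|\ell\|\le1$ and $\Lambda(t)=\langle g_t,\ell\rangle$. This function is holomorphic for $\operatorname{Re}t>0$, and it is $O(1+|t|^{-1/4})$ in every smaller sector. We begin with two estimates.

Suppose that $\vartheta\le\arg\zeta\le\pi-\vartheta$ with $0<\vartheta<\pi/4$, and choose $\psi\in(\pi/2-2\vartheta,\pi/2)$. The subordination formula
$$e^{-\mu\pi|n|}=\frac{\mu}{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-\mu^2/(4t)}e^{-\pi^2n^2t}dt$$
remains valid along the ray $\arg t=\pm\psi$ whenever $|2\arg\mu\mp\psi|<\pi/2$. For $\mu=-i\zeta$, this condition holds with a uniform margin if the sign is that of $\arg\mu$. Hence
$$|\langle p_\zeta,\ell\rangle|\le C\int_0^\infty|\zeta|\,t^{-3/2}e^{-c|\zeta|^2/t}\,|\Lambda(te^{\pm i\psi})|\,dt.\tag{3.1}$$
The weight in (3.1) has an integral independent of $\zeta$.

Next, apply the three-lines theorem for $L^2$-norms to $t^{\nu+1/2}e^{-bt}\Lambda(t)$, as a function of $\log t$. For every $0<\theta_0<1-2\psi/\pi$, it gives
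$$\Big(\int_0^\infty t^{2\nu}e^{-2bt}|\Lambda(te^{\pm i\psi})|^2dt\Big)^{1/2}\le C\|G_{\nu,b}^{1/2}\ell\|^{\theta_0}.\tag{3.2}$$

(i) A single pair $\vartheta,\psi$ serves for all of $\Gamma$. Take $\nu=1$, $b=a+1$, $\|\ell\|=1$ and $\epsilon=\|G^{1/2}\ell\|$. For $t\ge1$, we have $|\Lambda(te^{\pm i\psi})-\langle1,\ell\rangle|\le Ce^{-ct}$. Let $t_1\ge2$. Averaging over $[t_1-1,t_1]$ and using (3.2), we obtain
$$|\Lambda(te^{\pm i\psi})|\le C(e^{bt_1}\epsilon^{\theta_0}+e^{-ct_1}),\qquad t\ge t_1.$$
By the Cauchy–Schwarz inequality and (3.2), the part of (3.1) over $(0,t_1)$ is at most $C|\zeta|^{-3}e^{bt_1}\epsilon^{\theta_0}$. The choice $t_1=\max\{2,\theta_0\log(1/\epsilon)/(b+c)\}$ thus yields
$$|\langle p_\zeta,\ell\rangle|\le C|\zeta|^{-3}\epsilon^{\theta_1}$$
for some $\theta_1\in(0,1)$.

Take the geometric mean of this bound and (2.4), with weights $1/10$ and $9/10$. With $\theta=\theta_1/20$, we get for all $\ell$
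$$|\langle p_\zeta,\ell\rangle|\le C|\zeta|^{-3/4}\|\ell\|^{1-2\theta}\|G^{1/2}\ell\|^{2\theta}.$$
Let $\ell$ be the spectral component of $p_\zeta$ on which $G/\|G\|\in(2^{-j-1},2^{-j}]$. Then $\|\ell\|\le C|\zeta|^{-3/4}2^{-j\theta}$. Applying $G^{-\theta/2}$ and summing over $j\ge0$ proves (i).

(ii) On the sloping segments of $\Gamma$, we may take $\vartheta=\arctan\lambda^2$. If $\lambda$ is close to 1, then $\psi$ can be chosen so small that $\theta_0=\theta$ is allowed. Take $\nu=0$ and $b=a$, and split (3.1) at $t=1$. By orthogonality, $|\Lambda(te^{\pm i\psi})|\le Ce^{-cn^2}$ for $t\ge1$. Therefore
$$|\langle p_\zeta,\ell\rangle|\le C|\zeta|^{-1}\big(\|G_{0,a}^{1/2}\ell\|^\theta+e^{-cn}\big).$$
On the horizontal segments, $\operatorname{Im}\zeta=\lambda\delta$, and the same bound follows from the Fourier series of $p_\zeta$. The geometric mean with (2.4), with weights $\theta$ and $1-\theta$, gives (ii). ∎

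### 3.2. Comparison of the truncated Gramians

Let $\mathbf G=G^{\otimes d}$. Let $X_k\subset X$ be the closed span of the functions that depend on at most $k$ of the variables $x_1,\dots,x_d$.

**Theorem 3.2.** *Assume (Q). All $P_m$ and $M_m$ are of trace class, and there is $\theta>0$ such that the following holds.*

(i) *For every $k$, we have $P^{(k)}\le C\mathbf G^\theta$ and $\sigma_r\le C\exp(-cr^{1/(2d)})$.*

(ii) *For $k\ge d$, we have $P^{(k)}\ge c\,\mathbf G$ and $\sigma_r\ge c\exp(-Cr^{1/(2d)})$.*

(iii) *For $k<d$, the closure of the range of $P^{(k)}$ is $X_k$.*

*Proof.* We have $P_m(x,x')=\langle\Phi_m(x),\Phi_m(x')\rangle$ for the Hilbert-space-valued functions
$$\Phi_1(z)=\big(e^{-at}g_t(z_j)\big)_{j\le d,\ t>0},\qquad \Phi_m=\big(h\,e^{tA}(\Phi_i\otimes\Phi_{m-i})\big)_{i<m,\ t>0}.$$
The bound in Lemma 2.1(i) is square-integrable in $t$. By induction, starting from Lemma 2.1(ii), each $\Phi_m$ is holomorphic on $D_\delta$ and satisfies $|\Phi_m|\le C\omega^\alpha$ for every $\alpha>0$. This gives the finite traces. Moreover, (2.5) yields
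$$\|P_m^{1/2}\ell\|\le C\int_{\Gamma^d}|\langle p_\zeta,\ell\rangle|\,\omega(\zeta)^\alpha|d\zeta|.\tag{3.3}$$
Taking tensor products in Lemma 3.1(i), we find
$$|\langle p_\zeta,\ell\rangle|\le C\,\|\mathbf G^{\theta/2}\ell\|\prod_j|\zeta_j|^{-3/4}.\tag{3.4}$$
With $\alpha=1/8$, these two estimates prove $P_m\le C\mathbf G^\theta$.

For the lower bound, let $m\le d$ and $g_{\mathbf t}=\prod_{j\le m}g_{t_j}(x_j)$. We claim that
$$P_m\ge c\int_{(0,\infty)^m}\big(\min_jt_j\big)^{m-1}e^{-2a\sum_jt_j}\,g_{\mathbf t}g_{\mathbf t}^*\,d\mathbf t.\tag{3.5}$$
This is clear for $m=1$. For the induction step, retain only the term $H(P_m\otimes P_1)H^*$ in $M_{m+1}$, and only the input $m+1$ in $P_1$. This gives a lower bound, since products of positive semidefinite kernels are positive semidefinite. Now use
$$e^{sA}g_{\mathbf t}=e^{-as}g_{\mathbf t+s\mathbf 1}\tag{3.6}$$
and substitute $\mathbf t'=\mathbf t+s\mathbf 1$. The resulting weight is at least
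$$c\,e^{-2a\sum_jt_j'}\int_0^{\min_jt_j'}\big(\min_jt'_j-s\big)^{m-1}ds,$$
which proves (3.5) for $m+1$.

For $m\le3$, we have $(\min_jt_j)^{m-1}\ge\prod_jt_j^2e^{-2t_j}$. So $P_m$ dominates a multiple of $G^{\otimes m}$, acting on the functions of $x_1,\dots,x_m$ and extended by zero. The same holds for any other $m$ variables. The case $m=d$ gives $P^{(k)}\ge c\,\mathbf G$. The bounds on $\sigma_r$ follow from Lemma A.1.

Since $G$ is injective, the case $m=k<d$ shows that the closed range of $P^{(k)}$ contains $X_k$. The converse inclusion holds because every component of $\Phi_m$ depends on at most $m$ variables. ∎

In particular, operator monotonicity of $x^\theta$ gives $P^{(k)}\le C(P^{(d)})^\theta$ for every $k$.

## 4. Reachable States and MOR Error for Large Inputs

The Volterra series need not converge for large inputs. In this section, we therefore work directly with the solutions.

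### 4.1. Holomorphic extension of the states

**Lemma 4.1.** *For all $\lambda<1$ and $K>0$, there is $\delta>0$ such that $v(t)$ extends holomorphically to $D_\delta$ for all $u\in\mathcal U_K$ and $t\le T$. For every $\alpha>0$, the extension satisfies*
$$|v|+|f(v)|\le C\|u\|\,\omega^\alpha,\qquad |f'(v)|+e^{\kappa|v|}\le C\omega^\alpha.$$
*Moreover, $\mathcal U_K$ contains a neighborhood of zero.*

*Proof.* By Lemma 2.1(ii), $|v_L|\le C\|u\|\log^{1/2}(2\omega)$ on $D_1$. Hence, for all $N,\alpha>0$ and $|w|,|w'|\le N$,
$$|f(v_L+w)|\le C\omega^\alpha(\|u\|+|w|),\qquad|f(v_L+w)-f(v_L+w')|\le C\omega^\alpha|w-w'|.\tag{4.1}$$
Extend $u$ and $v$ by zero to negative times. On a window $[t_0,t_0+\tau]$, consider the map
$$\varphi\mapsto e^{(t-t_0)A}w(t_0)+\int_{t_0}^te^{(t-t')A}f\big(v_L(t')+\varphi(t')\big)dt'.$$
We let it act on bounded measurable functions $\varphi$ such that $\varphi(t)$ is holomorphic on $D_{\sqrt{t-t_0}}$, with the supremum norm.

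By Lemma 2.1(i) with $\delta'=\alpha=0$, the first term has norm at most $C_0\|w(t_0)\|_\infty\le C_0K$. Since $\sqrt{t-t_0}-\sqrt{t'-t_0}\le\sqrt{t-t'}$, the same lemma applies to the integral, with $\alpha=1/4$. On the ball of radius $N=C_0K+1$, the integral has norm and Lipschitz constant $O(\tau^{5/8})$, by (4.1).

For a small $\tau$ independent of $t_0$ and $u$, the map is therefore a contraction of this ball. Its fixed point extends $w$, by uniqueness on the real domain, and has norm at most $C(\|w(t_0)\|_\infty+\|u\|)$.

Apply this successively with $t_0=-\tau/2,\,0,\,\tau/2,\dots$. We obtain $|w|\le C\|u\|$ on $D_\delta\times[0,T]$ with $\delta=\sqrt{\tau/2}$, and the stated bounds follow. The bound on $w$ holds for as long as $|w|\le K$ on $\Omega$, so continuation gives the last assertion. ∎

### 4.2. The projected linear part

For $\operatorname{Re}s=1$ and a finite-dimensional $W\subset V$, let $R(s)=(s-A)^{-1}$, let $R_W(s)$ be its Galerkin approximation, and set
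$$E(s)=R(s)-R_W(s),\qquad \|\varphi\|_s^2=|s|\,\|\varphi\|^2+\|\varphi\|_V^2.$$
The form of $s-A$ is bounded by 1 in this norm, and $|\langle(s-A)\varphi,\varphi\rangle|\ge\|\varphi\|_s^2/\sqrt2$. Céa's lemma gives
$$\|E(s)\varphi\|_s\le\sqrt2\min_{\chi\in W}\|R(s)\varphi-\chi\|_s.\tag{4.2}$$
In particular, $\|E(s)\varphi\|_s\le2\|\varphi\|$ for $\varphi\in X$.

**Lemma 4.2.** *Let $P=P^{(k)}$, $W\supset V_r$ and $\varepsilon_r=\sum_{i>r}\sqrt{\sigma_i}$. Then, for $\operatorname{Re}s=1$,*
$$\|E(s)Be_j\|_s\le C\varepsilon_r,\qquad \|E(s)P^{1/2}\varphi\|_s\le C\varepsilon_r\|\varphi\|.$$

*Proof.* For $0\le\gamma\le1$, we have $\|e^{tA}Be_j\|_{H^\gamma}\le Ce^{-at/2}t^{-1/4-\gamma/2}$, and $B^*$ is bounded on $H^{3/4}$. So $P$ maps $X$ into $H^{3/4}$, and $H^{3/4}$ into $V$. In particular, $V_r\subset V$.

Put $M=M_2+\dots+M_k$ and $\mathcal B=[B,\ M^{1/2},\ \sqrt2P^{1/2}]$. The Lyapunov equation for $P$ takes the form
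$$(s-A)P+P(\bar s-A)=\mathcal B\mathcal B^*,\tag{4.3}$$
as an identity of forms on $V$. On $V_m$, with the eigenvectors $\phi_1,\dots,\phi_m$ as basis, it becomes
$$(s-A_m)\Sigma_m+\Sigma_m(\bar s-A_m)=\mathcal B_m\mathcal B_m^*,\qquad\Sigma_m=\operatorname{diag}(\sigma_1,\dots,\sigma_m).\tag{4.4}$$
Write $R_m=R_{V_m}$ and fix a unit vector $\xi$.

We first show that $R_m(s)\mathcal B\xi\to R(s)\mathcal B\xi$ in $V$. Taking diagonal entries of (4.3) and (4.4) in eigenbases of $A$ and $A_m$, we find
$$\operatorname{tr}\mathcal B^*\big(R(1)-R_m(1)\big)\mathcal B=2\sum_{i>m}\sigma_i.$$
By Galerkin orthogonality, the left side is the squared Hilbert–Schmidt norm of $(R(1)-R_m(1))\mathcal B$ with respect to $\|\cdot\|_1$. Hence $R(1)\mathcal B$ maps into the closure $V_\infty$ of $\bigcup_mV_m$ in $V$. In particular, $R(1)$ maps the closed range $X_\infty$ of $P$ into $V_\infty$.

The space $X_\infty$ is spanned by the ranges of $e^{tA}[B,M^{1/2}]$, $t>0$. It is thus invariant under the semigroup and contains $R(s)\mathcal B\xi$. The identity $R(s)=R(1)+(1-s)R(1)R(s)$ now gives $R(s)\mathcal B\xi\in V_\infty$, and the convergence follows from (4.2).

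Next, let $e=(R_m(s)-R_{m-1}(s))\mathcal B\xi$. Then $(s-A_m)e$ is orthogonal to $V_{m-1}$, so it equals $\mu\phi_m$ for a scalar $\mu$. Put $q=\phi_m^*(s-A_m)^{-1}\phi_m$, which has positive real part. The last coordinate of $e$ is
$$\eta=\mu q=\phi_m^*(s-A_m)^{-1}\mathcal B_m\xi.$$
By (4.4),
$$|\eta|^2\le\phi_m^*\big[\Sigma_m(\bar s-A_m)^{-1}+(s-A_m)^{-1}\Sigma_m\big]\phi_m=2\sigma_m\operatorname{Re}q.$$
Thus $|\langle(s-A)e,e\rangle|=|\mu\eta|=|\eta|^2/|q|\le2\sigma_m$, and $\|e\|_s\le2\sqrt{\sigma_m}$. Summing over $m>r$ proves the lemma for $W=V_r$. The general case follows from (4.2). ∎

### 4.3. Stability and error of the reduced system

Let $\mathcal D=\mathcal S-\mathcal S_W$, and write $L^2V$ for $L^2(0,T;V)$.

**Lemma 4.3.** *Let $\Pi$ be the orthogonal projector onto a closed subspace of $X$ containing $W$. Suppose that $v=\mathcal SF$, where $F=Bu+\Pi f(v)$ and $\|u\|+\|f(v)\|_{L^2(0,T;X)}\le N$. There are constants $c,C$, depending on $N$, with the following property. If $\|\mathcal DF\|_{L^2V}\le c$, then (2.2) has a solution on $[0,T]$, and $e=v-\hat v$ satisfies*
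$$\|e\|_{L^2V}\le C\|\mathcal DF\|_{L^2V}.$$
*Moreover, for almost every $t$,*
$$\|f(v)-f(\hat v)\|\le C\|e\|_V,\qquad\|f(v)-f(\hat v)-f'(v)e\|\le C\|e\|_V^2.\tag{4.5}$$

*Proof.* The trace inequality $|B^*\varphi|^2\le C\|\varphi\|\|\varphi\|_V$ and the spectral theorem give $\|B^*|A_W|^{1/4}e^{tA_W}\|^2\le C/t$. By Hilbert's inequality,
$$\big\||A_W|^{1/4}\mathcal S_WBu(t)\big\|^2\le C\int_0^t\!\!\int_0^t\frac{|u(t-t')||u(t-t'')|}{t'+t''}dt'dt''\le C\|u\|^2.$$
Interpolation between the inclusions of $W$ into $X$ and into $V$ gives $\|\varphi\|_{H^{1/2}}\le C\||A_W|^{1/4}\varphi\|$ on $W$. The usual energy estimate bounds $\mathcal S_W\Pi f(v)$ in $L^\infty(0,T;V)$. Hence $\mathcal S_WF$ is bounded in $L^\infty(0,T;H^{1/2})$, uniformly in $W$. The same argument applies to $v=\mathcal SF$.

The estimates (4.5) hold whenever $v$ and $\hat v$ lie in a bounded subset of $H^{1/2}$. Under (Q), this follows from $H^{1/2}\subset L^3$ and $V\subset L^6$. Under (E), it follows from $V\subset L^\infty$ and the one-dimensional Trudinger inequality $\|\varphi\|_{L^p}\le C\sqrt p\,\|\varphi\|_{H^{1/2}}$, $p\ge2$, which bounds $\|e^{\kappa(|v|+|\hat v|)}\|$.

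Let $\chi=\mathcal S_WF-\hat v=\mathcal S_W(f(v)-f(\hat v))$, so that $e=\mathcal DF+\chi$. As long as $\|\chi\|_V\le1$, the function $\hat v$ is bounded in $H^{1/2}$. Testing the equation for $\chi$ with $\dot\chi$ then gives
$$\frac d{dt}\|\chi\|_V^2\le\tfrac12\|f(v)-f(\hat v)\|^2\le C\big(\|\mathcal DF\|_V^2+\|\chi\|_V^2\big).$$
By Gronwall's lemma, $\sup_t\|\chi\|_V\le C\|\mathcal DF\|_{L^2V}$. If the right side is less than 1, the solution continues up to time $T$, and all assertions follow. ∎

Now fix $\lambda$ and $\alpha\in(0,1/4]$, and take $\delta$ from Lemma 4.1. We measure the quality of $W$ by the purely linear quantity
$$\beta(W)=\max_j\sup_{\operatorname{Re}s=1}\|E(s)Be_j\|_s+\int_{\Gamma^d}\sup_{\operatorname{Re}s=1}\|E(s)p_\zeta\|_s\ \omega(\zeta)^\alpha|d\zeta|.$$

**Theorem 4.4.** *There is $\beta_0>0$ with the following property. If $\beta(W)\le\beta_0$, then (2.2) has a solution on $[0,T]$ for every $u\in\mathcal U_K$, and*
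$$\|v-\hat v\|_{L^2V}\le C\beta(W)\|u\|,\qquad\|y-\hat y\|\le C\beta(W)^2\|u\|.$$

*Proof.* For a source $F$ on $(0,T)$ with Laplace transform $\mathcal LF$, put
$$[F]^2=\int_{\operatorname{Re}s=1}\|E(s)\mathcal LF(s)\|_s^2\,|ds|.$$
Plancherel's theorem gives $\|\mathcal DF\|_{L^2V}\le C[F]$. Let $F=Bu+f(v)$, and represent $f(v(t))$ by (2.5). Lemma 4.1 and Minkowski's inequality give $[F]\le C\beta(W)\|u\|$. Lemma 4.3 with $\Pi=I$ now proves the first estimate.

For the output, we use the pairing $(F,\varphi)_T=\int_0^T\langle F(T-t),\varphi(t)\rangle dt$. Both $\mathcal S$ and $\mathcal S_W$ are symmetric with respect to it. Given $\tilde u\in L^2$, define the dual state by
$$\tilde v=\mathcal S\tilde F,\qquad\tilde F(t)=B\tilde u(t)+f'(v(T-t))\,\tilde v(t).$$
By Lemmas 2.1 and 4.1, the function $\tilde v-\mathcal SB\tilde u$ solves a linear Volterra equation in the space of bounded holomorphic functions on $D_\delta$. Its kernel has norm $O((t-t')^{-3/8})$, and its right side is $O(\|\tilde u\|)$. Hence $\tilde v$ and $f'(v(T-\cdot))\tilde v$ are bounded by $C\|\tilde u\|\omega^\alpha$ on $D_\delta$. As before, we obtain
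$$[\tilde F]\le C\beta(W)\|\tilde u\|,\qquad\sup_t\|\tilde v(t)\|\le C\|\tilde u\|.$$

Put $e=v-\hat v$ and $\Theta=f(v)-f(\hat v)$. Pairing the identity $e=\mathcal DF+\mathcal S_W\Theta$ with $\tilde F$ gives
$$\int_0^T\tilde u(T-t)\cdot(y-\hat y)(t)\,dt=(\tilde F,\mathcal DF)_T+(\Theta-f'(v)e,\tilde v)_T-(\Theta,\mathcal D\tilde F)_T.$$
By (4.5) and $\|u\|\le K$, the last two terms are $O(\beta(W)^2\|u\|\|\tilde u\|)$.

For the first term, Galerkin orthogonality gives, in the complex bilinear pairing,
$$\langle\varphi,E(s)\varphi'\rangle=\langle(s-A)E(s)\varphi,E(s)\varphi'\rangle.$$
Parseval's identity therefore yields $|(\tilde F,\mathcal DF)_T|\le C[\tilde F][F]$. Taking the supremum over $\|\tilde u\|=1$ completes the proof. ∎

## 5. Convergence and Optimality of Balanced Truncation

### 5.1. The number of kernels

We can now decide which truncated Gramians lead to a convergent method.

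**Theorem 5.1.** *Consider (2.1) under (Q), with any $T,K>0$. Let $\hat v_r,\hat y_r$ be given by balanced truncation of order $r$ with the Gramian $P^{(k)}$.*

(i) *If $k\ge d$, then for all sufficiently large $r$ and all $u\in\mathcal U_K$, the reduced system has a solution on $[0,T]$, and*
$$\|v-\hat v_r\|_{L^2V}+\|y-\hat y_r\|\le C\exp(-cr^{1/(2d)})\,\|u\|.$$

(ii) *The power $1/(2d)$ is optimal for approximating the states by linear subspaces. For every orthogonal projector $\Pi$ of rank $r$ on $X$,*
$$\sup_{u\in\mathcal U_K}\|(I-\Pi)v\|_{L^2(0,T;X)}\ge c\exp(-Cr^{1/(2d)}).$$

(iii) *If $k<d$, there are arbitrarily small constant inputs for which $\lim_{r\to\infty}\|y-\hat y_r\|>0$.*

*Proof.* (i) Let $W=V_r$. By duality and Lemma 4.2,
$$\|E(s)\varphi\|_s=\sup_{\ell}|\langle\varphi,\ell\rangle|\quad(\varphi\in X),\qquad\|\ell\|\le2,\quad\|(P^{(k)})^{1/2}\ell\|\le C\varepsilon_r,\tag{5.1}$$
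where $\ell$ ranges over the image of the $\|\cdot\|_s$-unit ball under the adjoint of $E(s)$. For these $\ell$, Theorem 3.2(ii) gives
$$\|\mathbf G^{\theta/2}\ell\|\le\|\ell\|^{1-\theta}\|\mathbf G^{1/2}\ell\|^\theta\le C\varepsilon_r^\theta.$$
Using (3.4) and $\alpha=1/8$, we obtain $\beta(V_r)\le C\varepsilon_r^\theta$. The assertion follows from Theorems 3.2(i) and 4.4.

(ii) Let $\epsilon$ be a positive upper bound for the supremum. We may assume that it is small. By Lemma 2.1, the bilinear map $(\varphi,\chi)\mapsto h\mathcal S(\varphi\chi)$ is bounded in the norm $\sup_{\Omega\times(0,T)}|\varphi|\omega^{-1/8}$. So the Volterra series converges in this norm for small inputs.

Let $v^{[d]}$ be the term of this series that is linear in each of $u_1,\dots,u_d$. For $\|u_j\|\le1$ and small $\tau$,
$$\sum_{\varsigma\in\{\pm1\}^d}\varsigma_1\cdots\varsigma_d\;v[\tau\varsigma_1u_1,\dots,\tau\varsigma_du_d]=(2\tau)^dv^{[d]}+O(\tau^{d+1}).$$
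The choice $\tau=\epsilon^{1/(d+1)}$ gives
$$\|(I-\Pi)v^{[d]}\|_{L^2(0,T;X)}\le C\epsilon^{1/4}.\tag{5.2}$$

By (3.6),
$$v^{[d]}(t)=\int_{(0,t)^d}\mu(\mathbf t)\,g_{\mathbf t}\prod_ju_j(t-t_j)\,d\mathbf t.$$
Here $\mu=\mu_{\{1,\dots,d\}}$ is determined by $\mu_{\{j\}}=e^{-at_j}$ and
$$\mu_J(\mathbf t)=h\sum_{\emptyset\ne J'\subsetneq J}\int_0^{\min_{j\in J}t_j}e^{-as}\,(\mu_{J'}\mu_{J\setminus J'})(\mathbf t-s\mathbf 1)\,ds.$$
On $[0,T]^d$, the function $\mu$ is Lipschitz, and $|\mu|\ge c(\min_jt_j)^{d-1}\ge c\prod_jt_j^2$. For $t\le T$, we also have $\|g_t\|\le Ct^{-1/4}$ and $\|\partial_tg_t\|\le Ct^{-5/4}$. Hence $\mathcal K(\mathbf t)=\mu(\mathbf t)(I-\Pi)g_{\mathbf t}$ has Lipschitz constant $O(\eta^{-2})$ on $[\eta,T]^d$, for small $\eta$.

Given $\mathbf t\in[2\eta,T/2]^d$, let $u_j$ be the $L^2$-normalized indicator function of the interval of length $\eta^3$ starting at $T/2-t_j$. On $[T/2,T/2+\eta^3]$, we then have
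$$(I-\Pi)v^{[d]}=\eta^{3d/2}\big(\mathcal K(\mathbf t)+O(\eta)\big).$$
By (5.2), $\|\mathcal K(\mathbf t)\|\le C(\eta^{-6}\epsilon^{1/4}+\eta)$, which is $O(\eta)$ for $\eta=\epsilon^{1/28}$. The rest of $[0,T/2]^d$ contributes $O(\eta^{1/2})$ to $\int\|\mathcal K\|^2$. With $G_0=\int_0^{T/2}t^4g_tg_t^*dt$, it follows that
$$\operatorname{tr}\big((I-\Pi)G_0^{\otimes d}\big)\le C\int_{[0,T/2]^d}\|\mathcal K\|^2d\mathbf t\le C\epsilon^{1/56}.$$
The left side is at least the $(r+1)$st eigenvalue of $G_0^{\otimes d}$. Lemma A.1 proves (ii).

(iii) Changing the signs of $v$, $u$ and $h$ if necessary, we assume $h>0$. Take $u_j\equiv\tau>0$ for all $j$, and write $v=\sum_{n\in\mathbb Z^d}v_ne^{i\pi n\cdot x}$. Then
$$\dot v_n=-(a+\pi^2|n|^2)v_n+h\sum_{l\in\mathbb Z^d}v_lv_{n-l}+\tau b_n,\qquad y_j=\sum_{n\in\mathbb Ze_j}v_n,$$
where $b_n$ is the number of coordinate axes containing $n$.

Let $\Pi_k$ be the orthogonal projector onto $X_k$, and let
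$$v^\circ=\mathcal SF^\circ,\qquad F^\circ=Bu+\Pi_kf(v^\circ),\qquad y^\circ=B^*v^\circ.$$
The coefficients of $v^\circ$ solve the same equations, except that $v_n^\circ=0$ if $n$ has more than $k$ nonzero entries.

Since $\sum_nb_n/(a+\pi^2|n|^2)<\infty$, both Picard iterations converge in $C([0,T];\ell^1)$ for small $\tau$. All their terms are nonnegative, so $v_n\ge v_n^\circ\ge0$. Every $n$ is a sum of vectors on the axes, so $v_n(t)>0$ for all $n$ and $t>0$. For $n_*=(1,\dots,1)$, we have $v^\circ_{n_*}=0$, and therefore
$$\Big(\frac d{dt}+a\Big)(v_0-v_0^\circ)\ge h\,v_{n_*}^2>0.$$
Thus $y_j-y_j^\circ\ge v_0-v_0^\circ>0$ for $t>0$.

It remains to show that $\hat y_r\to y^\circ$. By Lemma 4.2 and Theorem 3.2, $E(s)B\to0$ uniformly in $s$, and $E(s)\to0$ strongly on $X_k$. Since $\|E(s)\varphi\|_s\le2\|\varphi\|$, dominated convergence gives $[F^\circ]\to0$. Lemma 4.3 with $\Pi=\Pi_k$ yields $\hat v_r\to v^\circ$ in $L^2V$, which concludes the proof. ∎

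By Theorem 3.2(ii), the error in (i) is also at most $C\sigma_{r+1}^{\theta}\|u\|$ for some $\theta>0$ depending on $T$ and $K$. In the plane, the quadratic correction of Benner and Goyal turns a nonconvergent method into a convergent one. In three dimensions, one more Lyapunov equation is needed.

**Remark 5.2.** For $d=3$, keeping only the modes with all $|n_j|\le1$ gives a QB system of order 8. By the proof of (iii), its state leaves the range of its truncated Gramian $P_{\mathcal T}$ under arbitrarily small inputs. Hence [1, Corollary 4.6(a)], according to which such states are unreachable, does not hold in general.

**Remark 5.3.** The uniform fluxes cannot simply be omitted. For $d=2$, consider a single flux through $\{x_1=0\}$ with profile $1+\cos\pi x_2$. The range of $P^{(k)}$ contains only modes with $|n_2|\le k$, whereas the positivity argument shows that all modes are excited. So the states do not converge for any $k$.

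On the other hand, Theorem 5.1(i) remains true if finitely many further fluxes through the faces $\{x_j=0\}$ are added to (2.1), with collocated outputs, provided the even periodic extensions of their profiles are real-analytic. Indeed, each new column of $e^{tA}B$ is $e^{-at}g_t(x_j)$ times a function that is holomorphic and uniformly bounded in a fixed strip. It therefore obeys the bound of Lemma 2.1(ii) on $D_\delta$ for small $\delta$, while (3.5) and the trace inequality are unaffected. For such profiles and $k\ge d$, appending the $d$ uniform fluxes as virtual inputs restores convergence.

### 5.2. The optimal error in one dimension

We now compare with arbitrary nonlinear reduced systems. A *model of order $r$* is a map $\mathcal U_K\ni u\mapsto\hat y$ with the following property. For small inputs vanishing on $(T/2,T)$, the output on $(T/2,T)$ is determined by a vector $\hat x\in\mathbb R^r$ that depends continuously on $u$. This includes every input-affine ordinary differential equation with at most $r$ states, locally Lipschitz coefficients and an arbitrary output function, provided its solutions exist on $[0,T]$. The *error* of a model is
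$$\sup_{0\ne u\in\mathcal U_K}\frac{\|y-\hat y\|}{\|u\|}.$$

**Theorem 5.4.** *Consider (2.1) under (E), with any $T,K>0$. The infimum of the errors of all models of order $r$ is*
$$\exp\big(-(\pi+o(1))\sqrt r\big),\qquad r\to\infty.$$
*This rate is attained by the reduced system (2.2) on*
$$W_r=V_{r-n}+\operatorname{span}\{\cos\pi jx:0\le j<n\},\qquad n=\lceil r^{3/4}\rceil,$$
*where $V_{r-n}$ is computed from the linear Gramian $P_1$. The space $W_r$ does not depend on $f$, $T$ or $K$.*

*Proof.* We begin with the upper bound. By Lemma A.1,
$$\varepsilon_{r-n}=\exp\big(-(\pi/2+o(1))\sqrt r\big).$$
Fix $\theta\in(0,1)$, take $\lambda$ from Lemma 3.1(ii), and choose $0<\alpha<\min\{1/4,(1-\theta)/2\}$. Lemma 4.1 provides $\delta$.

The first $n$ cosines are eigenfunctions of $A$ lying in $W_r$, so $E(s)$ annihilates them. The vectors $\ell$ in (5.1), now with $k=1$ and $\varepsilon_{r-n}$, are thus orthogonal to these cosines. Lemma 3.1(ii), applied to $\ell/2$, gives
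$$\beta(W_r)\le C\big(\varepsilon_{r-n}^{\theta^2}+e^{-cr^{3/4}}\big).$$
By Theorem 4.4, the error is at most $\exp(-(\pi\theta^2-o(1))\sqrt r)$. Since $\theta<1$ was arbitrary, the upper bound follows.

For the lower bound, let $y_{\rm lin}$ be the output of the linearization at zero. By Lemma 4.1, $|f(v)-f'(0)v|\le C\|u\|^2\omega^{1/4}$. Hence $\|y-y_{\rm lin}\|\le C\|u\|^2$. If $u$ vanishes on $(T/2,T)$, then, with $b=a-f'(0)$,
$$y_{\rm lin}(T/2+t)=\int_0^{T/2}e^{-b(t+t')}g_{t+t'}(0)\,u(T/2-t')\,dt'.$$
Since $g_{t+t'}(0)=\langle g_t,g_{t'}\rangle$, this Hankel operator on $L^2(0,T/2)$ has the same positive eigenvalues $\mu_i$ as $\int_0^{T/2}e^{-2bt}g_tg_t^*dt$. By Lemma A.1, $\mu_i=\exp(-(\pi+o(1))\sqrt i)$.

Consider the sphere of small radius $\tau$ in the span of its first $r+1$ eigenfunctions, reversed in time. Given a model of order $r$, the Borsuk–Ulam theorem provides $u$ on this sphere with $\hat x(u)=\hat x(-u)$. The two model outputs then agree on $(T/2,T)$. The true outputs differ there by at least $2\tau\mu_{r+1}-C\tau^2$ in norm. Letting $\tau\to0$ shows that the error of the model is at least $\mu_{r+1}$. ∎

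The same rate is obtained with any truncated Gramian.

**Corollary 5.5.** *Assume (Q) and $d=1$. For every $k$, the eigenvalues of $P^{(k)}$ satisfy $\sigma_r=\exp(-(\pi+o(1))\sqrt r)$. The rate in Theorem 5.4 is also attained if $V_{r-n}$ is computed from $P^{(k)}$.*

*Proof.* The lower bound on $\sigma_r$ follows from $P^{(k)}\ge P_1$. For a unit vector $\ell\perp W_r$, (3.3) and Lemma 3.1(ii) give
$$\langle P^{(k)}\ell,\ell\rangle\le\exp\big(-(\pi\theta^2-o(1))\sqrt r\big)$$
for every $\theta<1$. The min-max principle yields the upper bound. Finally, the proof of Theorem 5.4 uses only these asymptotics and the fact that the Gramian dominates $P_1$. ∎

## 6. Conclusions

We have studied balanced truncation with truncated Gramians for the boundary-controlled heat equations (2.1) on a finite horizon. For a quadratic nonlinearity in dimension $d\le3$, the kernels up to degree $d$ are necessary and sufficient for convergence. They suffice for all inputs that do not cause blow-up, and they give the best possible power of $r$ in the exponent of the state error. In one dimension, the optimal output error is $\exp(-(\pi+o(1))\sqrt r)$ for all nonlinearities satisfying (E), and one basis attains it for all of them. Petrov–Galerkin balancing with non-collocated outputs, other geometries and infinite horizons are not covered by these results.

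## Appendix A. An Eigenvalue Counting Result

We use the following theorem of Laptev [13]. Let $\alpha>0$, $\beta,\gamma>-1/2$ and $\rho=\beta+\gamma-\alpha+1>0$. Then the integral operator with kernel $x^\beta y^\gamma(x+y)^{-\alpha}$ on $L^2(0,1)$ has $(1+o(1))L^2/(2\pi^2\rho)$ singular values above $e^{-L}$, as $L\to\infty$.

**Lemma A.1.** *Let $\nu\ge0$, $0<T_0\le\infty$ and $b\in\mathbb R$, with $b>0$ if $T_0=\infty$. The $r$th eigenvalue of*
$$Z=\int_0^{T_0}t^{2\nu}e^{-2bt}g_tg_t^*dt$$
*is $\exp(-(\pi\sqrt{4\nu+1}+o(1))\sqrt r)$. The $r$th eigenvalue of $Z^{\otimes d}$ lies between $c\exp(-Cr^{1/(2d)})$ and $C\exp(-cr^{1/(2d)})$.*

*Proof.* Let $N(L)$ count the eigenvalues of $Z$ above $e^{-L}$. Split the integral at $\tau=L^{-3/2}$, writing $Z=Z_1+Z_2$.

The part $Z_1$ over $(0,\tau)$ has the same positive eigenvalues as the operator on $L^2(0,\tau)$ with kernel
$$(tt')^\nu e^{-b(t+t')}g_{t+t'}(0).$$
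By (2.3), $g_{t+t'}(0)=(\pi(t+t'))^{-1/2}+O(e^{-L^{3/2}/4})$ there. The factors $e^{-bt}$ tend uniformly to 1, and rescaling to $(0,1)$ multiplies the eigenvalues by a power of $L$. Laptev's theorem with $\rho=2\nu+1/2$ therefore shows that $Z_1$ has
$$(1+o(1))\frac{L^2}{\pi^2(4\nu+1)}\tag{A.1}$$
eigenvalues above $e^{-L}$, and likewise above $e^{-L}/2$.

The compression of $Z_2$ to the cosines of index at least $n$ has trace at most $Ce^{-\pi^2n^2\tau}$. Taking $n=\lceil L^{5/4}\rceil$, we see that $Z_2$ has at most $n=o(L^2)$ eigenvalues above $e^{-L}/2$ for large $L$. By Weyl's inequalities, $N(L)$ is also given by (A.1). This is the first assertion.

The eigenvalues of $Z^{\otimes d}$ are the products of $d$ eigenvalues of $Z$. The number of them above $e^{-L}$ lies between $N(L/d)^d$ and $N(L+C)^d$. Both are of order $L^{2d}$, which proves the second assertion. ∎
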